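\documentclass[a4paper,10pt]{amsart}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\vp}{\varphi}
\newcommand{\hold}{\mathcal{D}}
\newcommand{\Idd}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A residual estimate for computing material and shape derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q10, 49Q12, 47J07}

\begin{document}
\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of Laurain, Lopes and Nakasato on the material derivative, the adjoint state and the shape derivative in an abstract Lagrangian framework.
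The implicit function theorem is not used.
We bound the distance from a point to the state by the residual of the state equation at that point, and we evaluate this bound along the expected tangent line.
The differentiability of the state follows in one line, with no preliminary estimate of its increments.
We also compare the argument with the known short proofs based on parameter-dependent contractions.
\end{abstract}
\maketitle

\noindent\textbf{Keywords.} shape optimization; Lagrangian methods; material derivative; residual estimate

\section{Introduction}\label{sec:intro}
A cost functional in shape optimization usually depends on the domain through a state, which solves a partial differential equation.
Once the problem is transported to a fixed domain, the state equation takes the form $\A(s,u^s)=0$ and the cost takes the form $\B(s,u^s)$, where $s\ge0$ measures the deformation.
The derivative of the cost at $s=0$ can be obtained by the material derivative method \cite{SZ}, by the Lagrangian methods of C\'ea \cite{Cea} and of Delfour and Zol\'esio \cite{DZ}, by rearrangement \cite{IKP}, or by the averaged adjoint method \cite{Sturm,DS}.

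Laurain, Lopes and Nakasato \cite[Theorem 1]{LLN} treat the case where $\A$ is of class $\C^1$ and its linearization at the unperturbed state is an isomorphism.
They obtain at once a $\C^1$ curve of states, the equations for the material derivative and for the adjoint, and the formula for the shape derivative.
Their proof is brief because it quotes the implicit function theorem \cite[Theorem 4.B]{Zeidler}, together with a result on the invertibility of adjoint operators.
The first quotation contains nearly all of the work, since the existence of the curve $s\mapsto u^s$ is itself an implicit function theorem with a scalar parameter.
A simpler proof must therefore simplify what lies behind that quotation.

Constructing a continuous curve $s\mapsto u^s$ is easy, and the longer task is to show that it is of class $\C^1$.
The usual proofs expand the equation between the two solutions $u^s$ and $u^{s+h}$.
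The unknown increment then enters the remainder, and it has to be controlled by a Lipschitz estimate \cite{CH,Schecter} or factored out with operator-valued slope functions \cite{ABD}.
The contribution of this paper is a proof in which this step does not occur.
The construction of $u^s$ comes with the \emph{residual estimate}
\[
\|\vp-u^s\|\le C\,\|\A(s,\vp)\|\qquad\text{for $s$ small and $\vp$ near $u^0$.}
\]
If $z^s$ solves the linearized equation, then $\A(s+h,u^s+hz^s)=o(h)$ by the definition of the derivative.
The estimate turns this into $u^{s+h}=u^s+hz^s+o(h)$, which is the desired conclusion.
Moreover, a single elementary lemma provides $u^s$, $z^s$, the continuity of both, and the estimate itself.

Each of the tools is classical.
The fixed point map is that of Goursat \cite{Goursat}, and the residual estimate is the usual error bound for a contraction, which is the basis of Palais' proof of the contraction principle \cite{Palais}.
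Evaluating a distance estimate along a line is the standard way to obtain Lyusternik's tangent space theorem \cite{Lyusternik}; see \cite{Ioffe} for this circle of ideas.
Walther \cite[Section 5]{Walther} also applies the uniform contraction principle twice to prove the $\C^1$ dependence of a fixed point.
What we propose is the combination of these tools into a complete proof of \cite[Theorem 1]{LLN}, with no additional hypothesis.

Section \ref{sec:framework} contains the notations, the lemma, and the statement and proof of the theorem.
In Section \ref{sec:comparison} we compare this proof with the earlier ones and identify the steps that have been removed.

\section{Abstract Lagrangian framework via a residual estimate}\label{sec:framework}
\subsection{Notations and a fixed point lemma}
Throughout, $E$ and $F$ are real Banach spaces with duals $E^*$ and $F^*$, and $F$ is reflexive.
This means that each bounded linear functional on $F^*$ has the form $f\mapsto\langle f,p\rangle_{F^*,F}$ for exactly one $p\in F$.
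An isomorphism is a bounded linear bijection; its inverse is bounded, by the closed graph theorem.
For $A\in\mathcal{L}(E,F^*)$, the adjoint $A^*\in\mathcal{L}(F,E^*)$ is given by
\[
\langle A^*p,\vp\rangle_{E^*,E}:=\langle A\vp,p\rangle_{F^*,F}.
\]
Derivatives are taken in the sense of Fr\'echet, and are one-sided in $s$ at the ends of an interval.
We use the mean value inequality \cite[(8.5.4)]{Dieudonne}: a differentiable map whose derivative has norm at most $k$ on a convex set is $k$-Lipschitz on that set.

The following lemma is the contraction principle together with its error bound.

\begin{lemma}\label{lem}
Let $I$ be an interval and $U\subset E$ a nonempty closed set.
Let $N:I\times U\to U$ be continuous in its first variable and $\frac12$-Lipschitz in its second.
Then there is a continuous curve $I\ni s\mapsto v^s\in U$ such that $N(s,v^s)=v^s$ and
\begin{equation}\label{eq:bound}
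\|\vp-v^s\|\le2\,\|\vp-N(s,\vp)\|\quad\text{ for all }(s,\vp)\in I\times U.
\end{equation}
\end{lemma}
\begin{proof}
Fix $s\in I$ and $\vp_0\in U$.
The iterates $\vp_{n+1}:=N(s,\vp_n)$ satisfy $\|\vp_{n+1}-\vp_n\|\le2^{-n}\|\vp_1-\vp_0\|$, so they converge to a fixed point $v^s\in U$.
For $\vp\in U$ we have
\[
\|\vp-v^s\|\le\|\vp-N(s,\vp)\|+\|N(s,\vp)-N(s,v^s)\|\le\|\vp-N(s,\vp)\|+\tfrac12\|\vp-v^s\|,
\]
which gives \eqref{eq:bound}.
Taking $\vp=v^t$ yields $\|v^t-v^s\|\le2\|N(t,v^t)-N(s,v^t)\|\to0$ as $s\to t$.
\end{proof}

\subsection{Shape calculus setting}
Let $\hold\subset\R^d$ be open and bounded, and let $\Om$ be an open set compactly contained in $\hold$.
Given a Lipschitz vector field $\theta:\hold\to\R^d$ with compact support, we denote its flow by $T_s$ and put $\Om_s:=T_s(\Om)$ for $s\in[0,s_1]$, where $s_1>0$.
The derivative of a shape functional $J$ at $\Om$ in the direction $\theta$ is
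\[
dJ(\Om)(\theta):=\lim_{s\searrow0}\frac{J(\Om_s)-J(\Om)}{s}.
\]
Following \cite{LLN}, we describe the transported state equation by a map $\A:[0,s_1]\times E\to F^*$ and the transported cost by a map $\B:[0,s_1]\times E\to\R$.
The shape-Lagrangian is
\begin{equation}\label{eq:G}
\G(s,\vp,\psi):=\langle\A(s,\vp),\psi\rangle_{F^*,F}+\B(s,\vp),\qquad(s,\vp,\psi)\in[0,s_1]\times E\times F.
\end{equation}

\subsection{Material derivative, adjoint state and shape derivative}
We are ready to state and prove \cite[Theorem 1]{LLN}.
The objects $A$, $L$, $B$ below are written $A(u)$, $L(u)$, $B(u)$ there.

\begin{theorem}[Laurain, Lopes and Nakasato]\label{thm}
Let $\A\in\C^1([0,s_1]\times E,F^*)$, let $u\in E$ satisfy $\A(0,u)=0$, and let $\B$ be differentiable at $(0,u)$.
Put
\[
A:=\partial_\vp\A(0,u)\in\mathcal{L}(E,F^*),\qquad L:=\partial_s\A(0,u)\in F^*,\qquad B:=\partial_\vp\B(0,u)\in E^*,
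\]
and assume that $A$ is an isomorphism. Then the following hold.
\begin{itemize}
\item[(i)] For some $s_0\in(0,s_1]$ there is exactly one $\C^1$ curve $[0,s_0]\ni s\mapsto u^s\in E$ with $u^0=u$ and $\A(s,u^s)=0$ on $[0,s_0]$.
Its derivative $\dot u$ at $s=0$ is the only solution in $E$ of
\begin{equation}\label{eq:material}
A\dot u=-L.
\end{equation}
\item[(ii)] There is exactly one $p\in F$ such that
\begin{equation}\label{eq:adjoint}
A^*p=-B.
\end{equation}
\item[(iii)] If $J(\Om_s)=\G(s,u^s,\psi)$ for all $s\in[0,s_0]$ and $\psi\in F$, then $dJ(\Om)(\theta)$ exists and
\begin{equation}\label{eq:dJ}
dJ(\Om)(\theta)=\partial_s\G(0,u,p)=\langle L,p\rangle_{F^*,F}+\partial_s\B(0,u).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the state and the residual estimate.}
Define
\[
N(s,\vp):=\vp-A^{-1}\A(s,\vp).
\]
This map is $\C^1$, with $N(0,u)=u$ and $\partial_\vp N(0,u)=0$.
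Choose a closed ball $U$ with center $u$ and radius $r>0$, and an interval $I=[0,s_0]$ with $s_0\in(0,s_1]$, such that $\|\partial_\vp N\|\le\frac12$ on $I\times U$.
Then decrease $s_0$ so that $\|N(s,u)-u\|<r/2$ on $I$.
By the mean value inequality, $N(s,\cdot)$ is $\frac12$-Lipschitz on $U$, and hence
\[
\|N(s,\vp)-u\|\le\tfrac12\|\vp-u\|+\|N(s,u)-u\|<r\quad\text{ on }I\times U.
\]
Lemma \ref{lem} thus provides a continuous curve $I\ni s\mapsto u^s$ with $\A(s,u^s)=0$, $\|u^s-u\|<r$ and
\begin{equation}\label{eq:residual}
\|\vp-u^s\|\le2\,\|A^{-1}\A(s,\vp)\|\quad\text{ for all }(s,\vp)\in I\times U.
\end{equation}
The choice $(s,\vp)=(0,u)$ shows that $u^0=u$.

Let $I\ni s\mapsto w^s\in E$ be any continuous curve with $w^0=u$ and $\A(s,w^s)=0$.
By \eqref{eq:residual}, $w^s=u^s$ whenever $w^s\in U$, so $\|w^s-u\|$ never equals $r$.
As this quantity is continuous and vanishes at $s=0$, it stays below $r$.
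Therefore $w^s=u^s$ on all of $I$.

\smallskip
\emph{Step 2: the material derivative.}
For $(s,z)\in I\times E$ define
\[
\widetilde N(s,z):=z-A^{-1}\big[\partial_s\A(s,u^s)+\partial_\vp\A(s,u^s)z\big].
\]
This map is continuous in $s$.
It is affine in $z$, and its linear part $\partial_\vp N(s,u^s)$ has norm at most $\frac12$.
Lemma \ref{lem}, applied on the closed set $E$, provides a continuous curve $I\ni s\mapsto z^s$ with
\begin{equation}\label{eq:linearized}
\partial_s\A(s,u^s)+\partial_\vp\A(s,u^s)z^s=0.
\end{equation}
Fix $s\in I$ and let $h\to0$ with $s+h\in I$.
At $(s,u^s)$ the map $\A$ vanishes, and by \eqref{eq:linearized} so does its derivative in the direction $(1,z^s)$.
In other words, $\A(s+h,u^s+hz^s)=o(h)$.
Since $\|u^s-u\|<r$, the point $u^s+hz^s$ lies in $U$ for small $h$, and \eqref{eq:residual} gives
\begin{equation}\label{eq:tangent}
\|u^{s+h}-u^s-hz^s\|\le2\,\|A^{-1}\A(s+h,u^s+hz^s)\|=o(h).
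\end{equation}
Thus $s\mapsto u^s$ has the continuous derivative $s\mapsto z^s$.
At $s=0$, equation \eqref{eq:linearized} reads $A\dot u=-L$, and this determines $\dot u$ because $A$ is injective.
This proves (i).

\smallskip
\emph{Step 3: the adjoint state and the shape derivative.}
Equation \eqref{eq:adjoint} says that $\langle A\vp,p\rangle_{F^*,F}=-\langle B,\vp\rangle_{E^*,E}$ for all $\vp\in E$.
With $f=A\vp$, it is equivalent to
\begin{equation}\label{eq:p}
\langle f,p\rangle_{F^*,F}=-\langle B,A^{-1}f\rangle_{E^*,E}\quad\text{ for all }f\in F^*.
\end{equation}
The right-hand side is a bounded linear functional of $f$, so (ii) holds by the definition of reflexivity.

Taking $f=L$ in \eqref{eq:p} gives $\langle L,p\rangle_{F^*,F}=\langle B,\dot u\rangle_{E^*,E}$.
Under the assumption of (iii) we have $J(\Om_s)=\B(s,u^s)$, because $\A(s,u^s)=0$.
Since $u^s=u+s\dot u+o(s)$ and $\B$ is differentiable at $(0,u)$, we obtain
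\[
dJ(\Om)(\theta)=\langle B,\dot u\rangle_{E^*,E}+\partial_s\B(0,u)=\langle L,p\rangle_{F^*,F}+\partial_s\B(0,u).
\]
By \eqref{eq:G} the last expression equals $\partial_s\G(0,u,p)$, which proves \eqref{eq:dJ}.
\end{proof}

\begin{remark}
Step 1 proves uniqueness among all continuous curves in $E$ that start at $u$, including those not assumed to stay near $u$.
The proof also works directly on the closed interval $[0,s_0]$.
An implicit function theorem stated on open sets would first require an extension of $\A$ to $s<0$.
\end{remark}

\begin{remark}
Steps 1 and 2 do not use reflexivity, so (i) holds with any Banach space in place of $F^*$.
For (ii), reflexivity cannot be dropped.
Indeed, as $B$ ranges over $E^*$, the right-hand side of \eqref{eq:p} ranges over all of $F^{**}$.
\end{remark}

\section{Comparison with other proofs}\label{sec:comparison}
\subsection{Comparison with proofs based on the implicit function theorem}
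If the implicit function theorem is taken for granted, then the proof in \cite{LLN} leaves little to shorten.
The only saving is that identity \eqref{eq:p} replaces both the lemma on adjoint operators \cite[Lemma 2]{LLN} and the differentiation of the full Lagrangian.
We therefore compare complete arguments.
Those discussed below all start from a contraction, as in Lemma \ref{lem} and Step 1, and we claim no gain in that part.
The gain is in Step 2.
To describe it, write $\delta:=u^{s+h}-u^s$ and $K(s):=\partial_\vp N(s,u^s)$.

The textbook argument, see \cite[Chapter 2]{CH} or \cite{Schecter}, is based on the expansion
\begin{equation}\label{eq:classical}
\delta=h\,\partial_sN(s,u^s)+K(s)\delta+o(|h|+\|\delta\|).
\end{equation}
To conclude from it that $s\mapsto u^s$ is $\C^1$, one needs three further facts:
\begin{itemize}
\item[(a)] the bound $\delta=O(h)$, which makes the remainder $o(h)$;
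\item[(b)] the bounded invertibility of $\Idd-K(s)$, in order to solve for $\delta$;
\item[(c)] the continuity of inversion, which makes the resulting derivative continuous.
\end{itemize}

The shortest earlier argument known to us is that of Arora, Browne and Daners \cite[Section 7]{ABD}.
It relies on Carath\'eodory's characterization of the derivative by slope functions.
In our notation, this replaces \eqref{eq:classical} by an exact identity $\delta=h\,a_h+K_h\delta$, where $a_h\to\partial_sN(s,u^s)$ and $K_h\to K(s)$ in norm.
Fact (a) is then traded for the construction of operator-valued slope functions, and one still has to invert $\Idd-K_h$ and pass to the limit in the inverse.
Other proofs add a second convergence argument.
The fibre contraction method \cite{HP} shows that the derivatives of the iterates converge.
Gl\"ockner \cite[Section 4]{Glockner}, in a much more general setting, proves Lipschitz dependence and then constructs a continuous extension of the difference quotients.

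In \eqref{eq:tangent}, the map $\A$ is expanded along a straight line that is known in advance, so $\delta$ never appears in a remainder.
Fact (a) disappears, and nothing has to be constructed in its place.
Facts (b) and (c) are replaced by a second use of Lemma \ref{lem}, which was needed for Step 1 in any case.
This second use amounts to summing a Neumann series on a single vector, but it requires no new argument.

The next example shows that Step 2 uses strictly less about $\A$ than the expansion \eqref{eq:classical} or a slope function does.
Its purpose is only to separate the arguments, since maps of this kind are also covered by the calculus of \cite{Glockner}.

\begin{example}
Let $E=F=F^*=L^2(0,1)$, $g\in E$, $u=0$ and
\[
\A(s,\vp):=\tfrac34\vp+\tfrac14\sin\vp-sg.
\]
By dominated convergence, the derivative of $\A$ at $(s,\vp)$ in the direction $(\tau,z)$ exists and equals $(\frac34+\frac14\cos\vp)z-\tau g$.
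Accordingly we take $A=\Idd$.
The functions $\vp_\varepsilon:=\pi\chi_{(0,\varepsilon)}$ tend to $0$ in $E$ and satisfy $\A(0,\vp_\varepsilon)-A\vp_\varepsilon=-\vp_\varepsilon/4$.
Hence $\A$ is not Fr\'echet differentiable at $(0,0)$, and neither a Fr\'echet expansion nor a slope function is available there.
On the other hand, the maps
\[
N(s,\vp)=\tfrac14(\vp-\sin\vp)+sg\qquad\text{and}\qquad\widetilde N(s,z)=\tfrac14(1-\cos u^s)z+g
\]
satisfy in turn the assumptions of Lemma \ref{lem} with $U=E$.
Here the continuity of $\widetilde N$ in $s$ follows from that of $u^s$ by dominated convergence.
Since \eqref{eq:tangent} involves only a directional derivative, it applies unchanged and shows that $s\mapsto u^s$ is of class $\C^1$.
\end{example}

\subsection{Comparison with methods that avoid the material derivative}
The rearrangement method \cite{IKP} and the averaged adjoint method \cite{Sturm,DS} also reach a formula of the type \eqref{eq:dJ} without the implicit function theorem.
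They apply to some problems outside the scope of Theorem \ref{thm}; see \cite[Section 5]{LLN}.
However, they take the existence of the perturbed states as a hypothesis and do not establish their differentiability.
They are therefore alternatives to part (iii) only, whereas the residual estimate \eqref{eq:residual} also yields part (i).

\end{document}
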